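# Minimax Optimal Online Covariance Estimation for the Polyak–Ruppert Averaged Zeroth-order Stochastic Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for the Polyak–Ruppert averaged zeroth-order stochastic gradient algorithm are built from an estimate of its asymptotic covariance matrix. For step sizes $\eta_i\propto i^{-\alpha}$ with $1/2<\alpha<1$, Jin, Xiao and Balasubramanian gave an online estimator with error $O(n^{-(1-\alpha)/4})$ after $n$ iterations. We give an online estimator with error $O(n^{-1/2})$ for every such $\alpha$, without changing the algorithm or making further function evaluations. We also determine the minimax error, up to constants, jointly in the number of iterations, the dimension, the noise level and the smoothing parameter. Finally, we show that no estimator computed from the iterates alone can improve on $n^{-(1-\alpha)/2}$.

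## 1. Introduction

We study inference for the solution of
$$x^*=\arg\min_{x\in\mathbb R^d}\{f(x)=\mathbb E[F(x,\zeta)]\}\tag{1}$$
when each sample $\zeta$ can be accessed only through two values of $F(\cdot,\zeta)$. The Gaussian smoothing method [NS17, GL13] takes a finite difference with spacing $\nu$ in a Gaussian direction and uses it in place of a stochastic gradient.

Jin, Xiao and Balasubramanian [JXB21] showed that the averaged iterates of this method are asymptotically normal, with a covariance matrix $\tilde V$ of sandwich form. Their main result [JXB21, Theorem 3.1 and Corollary 3.1] is that an online batch-means estimator $\widehat\Sigma_n$ satisfies
$$\mathbb E\|\widehat\Sigma_n-\tilde V\|=O(n^{-(1-\alpha)/4})\tag{2}$$
for fixed $d$ and $\nu$. This is slower than $n^{-1/8}$ for every admissible $\alpha$.

For first-order stochastic gradient descent, the best rate obtainable from the iterates is now known to be $n^{-(1-\alpha)/2}$ [NH26]. The obstacle is that converging iterates reveal little about the Hessian. A zeroth-order method, however, keeps querying points at a nonvanishing distance from its iterates. We show that these queries remove the obstacle, and we quantify how much they help.

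### 1.1. Our Contributions

Let $\sigma^2$ be the variance of the stochastic gradient at $x^*$.

- We construct an online estimator of $\tilde V$ from quantities that the algorithm already computes. It improves (2) to $O(n^{-1/2})$ for every $\alpha\in(1/2,1)$, with no additional smoothness assumption (Corollary 3.1).
- If the Hessian of $f$ is Lipschitz and $d^2\le n^{1-\alpha}$, the relative error of this estimator in operator norm is at most of order
$$\sqrt{\frac{d}{n\eta_n+n\nu^2/(\sigma+\nu d)^2}}\tag{3}$$
(Theorem 3.1). Non-asymptotic bounds in growing dimension were proposed as future work in [JXB21].
- We prove that (3) is minimax optimal among all estimators that see every query and every answer (Theorem 4.1). This holds in the same range of $d$ when $\alpha\le2/3$, and in a smaller polynomial range otherwise.
- For every fixed $\nu>0$, we prove that estimators using only the iterates have worst-case error at least of order $n^{-(1-\alpha)/2}$ (Theorem 4.2). Hence no refinement of batch means attains our rate.

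### 1.2. Motivating Application

The example motivating [JXB21] is the choice of ensemble weights by least squares when only loss values are disclosed. There $f$ is quadratic, so smoothing does not move the minimizer and $\nu$ can be held fixed. To estimate the covariance of the weights to accuracy $\varepsilon$, the bound (2) calls for order $\varepsilon^{-4/(1-\alpha)}$ evaluations, which is more than $\varepsilon^{-8}$. Our estimator needs order $\varepsilon^{-2}$.

### 1.3. Related Works on Covariance Estimation for Stochastic Optimization Algorithms

In the first-order setting, asymptotic normality of the averaged iterates was established in [PJ92]. The plug-in estimator of [CLTZ20] requires stochastic Hessians and has error $O(n^{-\alpha/2})$. The batch-means estimators of [CLTZ20, ZCW23] use only the iterates and have error $O(n^{-(1-\alpha)/4})$. Bias reduction improves this to $O(n^{-(1-\alpha)/2}\sqrt{\log n})$ [WZLW26]. Ni and Huo [NH26] obtain $n^{-(1-\alpha)/2}$ by regressing increments on iterates, and prove a matching lower bound; see also [BNS26]. Estimating the slope by regression in stochastic approximation goes back at least to [LR81].

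In the zeroth-order setting, the closest work besides [JXB21] is [CLLZ24], which treats vanishing spacings and general search directions. Its plug-in estimator has error $O(n^{-\alpha/2})$ and spends additional function evaluations on a finite-difference Hessian. Inference for a constrained derivative-free method is developed in [Na25]. Hessian estimation from function values by the second-order Stein identity appears in [BG22]; see also [QHXS26].

Our estimator pools two known ideas: the Stein estimate of [BG22] and the regression of [NH26]. As in [CLTZ20], a threshold protects the matrix inversion. Our lower bounds, like that of [NH26], compare nearby quadratic objectives. To our knowledge, the pooled estimator, the rate (3), its optimality, and the separation in Theorem 4.2 are new.

Section 2 describes the algorithm and its limiting covariance. Section 3 presents the estimator and its error bound, and Section 4 gives the lower bounds. Proofs are in the appendices.

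**Notations:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $s_{\min}$ for the smallest singular value. For a random scalar, vector or matrix, $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. Unless stated otherwise, positive constants $c,C$ and the constants implicit in $\lesssim,\gtrsim,\asymp$ depend only on the parameters $(\mu,L,\kappa,\alpha,\eta,R)$ of Section 2.1. In particular, they do not depend on $n,d,\nu,\sigma$ or $L_H$.

## 2. Asymptotic Normality of the Zeroth-order Algorithm

### 2.1. Preliminaries

The following two assumptions are in force throughout.

**Assumption 2.1.** The function $f$ is twice continuously differentiable and $\nabla^2f\succeq\mu I$ for some $\mu>0$. Each $F(\cdot,\zeta)$ has an $H(\zeta)$-Lipschitz gradient, $\|H\|_4\le L$, and $\mathbb E\nabla F(x,\zeta)=\nabla f(x)$.

**Assumption 2.2.** With $\sigma=\|\nabla F(x^*,\zeta)\|_2$, we have $\|\nabla F(x^*,\zeta)\|_4\le\kappa\sigma<\infty$.

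Both follow, for suitable $L$ and $\kappa$, from the conditions used to prove (2), whose constants involve these fourth moments. We do not need the uniform bound on the gradient variance imposed in [JXB21]. We let $L_H\in[0,\infty]$ be the Lipschitz constant of $\nabla^2f$; the value $L_H=\infty$ is allowed.

For $\nu>0$ and $u\sim N(0,I)$ independent of $\zeta$, put
$$Y(x)=\frac{F(x+\nu u,\zeta)-F(x,\zeta)}{\nu}.$$
Let $(u_i,\zeta_i)$ be independent copies of $(u,\zeta)$, and let $Y_i$ be $Y(x_{i-1})$ computed with $(u_i,\zeta_i)$. The algorithm is
$$G_i=Y_iu_i,\qquad x_i=x_{i-1}-\eta_iG_i,\qquad \bar x_n=\frac1n\sum_{i=0}^{n-1}x_i,\qquad \eta_i=\frac{\eta}{d}\,i^{-\alpha},\tag{4}$$
where $\eta>0$ and $1/2<\alpha<1$. For fixed $d$, these are exactly the step sizes in (2). Define
$$\tau=\sigma+\nu d,\qquad \ell=\min\{L_H,L/\nu\},\qquad \lambda_n=1+\tau\ell\,n^{1/2-\alpha}.\tag{5}$$
The initial point is deterministic, and $R$ is a number with $\|x_0-x^*\|\le R\tau$.

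Let $f_\nu(x)=\mathbb Ef(x+\nu u)$, let $x_\nu^*$ be its minimizer, and set $\Delta_i=x_i-x_\nu^*$. The first lemma collects standard properties of Gaussian smoothing; compare [NS17, BG22].

**Lemma 2.1.**

(a) We have $\mu I\preceq\nabla^2f_\nu\preceq LI$ and
$$\mathbb E[Y(x)u]=\nabla f_\nu(x),\qquad \mathbb E[Y(x)(uu^T-I)]=\nu\nabla^2f_\nu(x).$$

(b) $\mu\|x_\nu^*-x^*\|\le\min\{L\nu\sqrt d,\ L_H\nu^2d/2\}$.

(c) Along any unit direction, the first and second derivatives of $x\mapsto\nabla^2f_\nu(x)$ have operator norms at most $\ell$ and $\ell/\nu$, respectively.

**Lemma 2.2.**

(a) For every measurable real function $w$,
$$\|Y(x)w(u)\|_4\lesssim(\tau+\|x-x_\nu^*\|)\,\|w(u)\|_8.$$

(b) For $i\ge1$, $\ \|\Delta_i\|_4\lesssim\tau\big(e^{-ci^{1-\alpha}/d}+i^{-\alpha/2}\big)$.

### 2.2. Central Limit Theorem

Define
$$A=\nabla^2f_\nu(x_\nu^*),\qquad S(x)=\mathbb E[Y(x)^2uu^T],\qquad S_\nu=S(x_\nu^*),\qquad \tilde V=A^{-1}S_\nu A^{-1}.$$
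For fixed $d$ and $\nu$, [JXB21, Proposition 2.1] gives $\sqrt n(\bar x_n-x_\nu^*)\xrightarrow{D}N(0,\tilde V)$. To form confidence intervals, we use the following version, proved by the usual decomposition [PJ92]. The problem, $d$ and $\nu$ may depend on the run length $n$, while $(\mu,L,\kappa,\alpha,\eta,R)$ stay fixed.

**Proposition 2.1.** If $d^2/n^{1-\alpha}\to0$ and $\lambda_n\to1$, then for any deterministic unit vectors $a=a_n$,
$$\frac{\sqrt n\,a^T(\bar x_n-x_\nu^*)}{(a^T\tilde Va)^{1/2}}\xrightarrow{D}N(0,1).$$
If also $\sqrt nL_H\nu^2d/\tau\to0$, the same holds with $x^*$ in place of $x_\nu^*$.

### 2.3. Bounds on the Covariance Matrix

Random directions make $\tilde V$ well conditioned, even when the gradient noise is degenerate.

**Lemma 2.3.**

(a) All eigenvalues of $S_\nu$ and $\tilde V$ lie in $[c\tau^2,C\tau^2]$.

(b) There is a linear map $J$ with $\|J(h)\|\lesssim\tau\sqrt d\|h\|$ such that, for all $h\in\mathbb R^d$,
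$$\|S(x_\nu^*+h)-S_\nu\|\lesssim\tau\sqrt d\|h\|+d\|h\|^2,\qquad \|S(x_\nu^*+h)-S_\nu-J(h)\|\lesssim\frac\tau\nu\|h\|^2.$$

**Remark 2.1.** Let $S_*$ be the covariance of $\nabla F(x^*,\zeta)$. Since $\mathbb E[(g^Tu)^2uu^T]=2gg^T+\|g\|^2I$ for fixed $g$, we have $S_\nu\to2S_*+\operatorname{tr}(S_*)I$ as $\nu\to0$. This agrees with [CLLZ24, Lemma 3.2]. It differs from the limit $S_*$ stated in [JXB21, Lemma 2.4], which we do not use.

## 3. Online Estimation of the Asymptotic Covariance Matrix

The matrix $S_\nu$ can be estimated by averaging $G_iG_i^T$. For $A$, Lemma 2.1(a) offers two sources of information. The conditional mean of $G_i$ is close to $A\Delta_{i-1}$, and that of $Y_i(u_iu_i^T-I)$ is close to $\nu A$. We combine them in one least-squares fit.

For $n\ge2$, let
$$m=2^{\lfloor\log_2n\rfloor-1},\qquad I_n=\{m+1,\dots,n\},\qquad k=n-m,\qquad \tilde x=\frac1k\sum_{i\in I_n}x_{i-1}.$$
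Thus $n/4<m\le n/2$. Define
$$B_n=\sum_{i\in I_n}\Big[G_i(x_{i-1}-\tilde x)^T+\nu Y_i(u_iu_i^T-I)\Big],\qquad D_n=\sum_{i\in I_n}\Big[(x_{i-1}-\tilde x)(x_{i-1}-\tilde x)^T+\nu^2I\Big].\tag{6}$$
The matrix $D_n$ is always invertible. Given a threshold $\mu_0>0$, our estimator is
$$\widehat A_n=B_nD_n^{-1},\qquad \widehat S_n=\frac1k\sum_{i\in I_n}G_iG_i^T,\qquad \widehat V_n=\begin{cases}\widehat A_n^{-1}\widehat S_n\widehat A_n^{-T}&\text{if }s_{\min}(\widehat A_n)\ge\mu_0,\\0&\text{otherwise.}\end{cases}\tag{7}$$

**Algorithm 1** (online computation of $\widehat V_n$). Initialize two registers, *old* and *new*, at zero. For $n=1,2,\dots$:

1. Perform step $n$ of (4).
2. Add to *new* the tuple
$$\big(x_{n-1},\ \ x_{n-1}x_{n-1}^T,\ \ G_n,\ \ G_nG_n^T,\ \ G_nx_{n-1}^T+\nu Y_n(u_nu_n^T-I)\big).$$
3. If $n$ is a power of two, overwrite *old* by *new* and reset *new* to zero.
4. On request, evaluate (6) and (7) from *old* + *new*, which holds the sums over $I_n$.

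Storage and work per iteration are $O(d^2)$. Step 4 costs $O(d^3)$.

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold, and suppose that $n\ge2$, $d^2\le n^{1-\alpha}$ and $0<\mu_0\le\mu/2$. Put
$$N_n=n\eta_n+\frac{n\nu^2}{\tau^2},\qquad \delta_n=\lambda_n\sqrt{\frac d{N_n}}.$$
Then, for every $\nu>0$,
$$\frac{\mathbb E\|\widehat V_n-\tilde V\|}{\|\tilde V\|}\lesssim\delta_n\Big(1+\mu_0^{-2}\min\{1,\delta_n\}^{1/3}\Big).\tag{8}$$
In particular, for $\mu_0=\mu/2$ the relative error is at most $C\lambda_n\sqrt{d/N_n}$.

**Remark 3.1.** We have $\lambda_n\le2$ if either $\tau L_H\le n^{\alpha-1/2}$ or $\nu/\tau\ge Ln^{1/2-\alpha}$. The first condition permits arbitrarily small $\nu$. The second permits $L_H=\infty$. In both cases we obtain the rate (3).

For a fixed problem and fixed $\nu$, we have $\lambda_n\to1$ and $\delta_n^{1/3}\log^2n\to0$. Theorem 3.1 and Lemma 2.3(a) therefore give the following improvement of (2), which needs no knowledge of $\mu$.

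**Corollary 3.1.** Fix $\nu>0$ and a problem satisfying Assumptions 2.1 and 2.2. Take $\mu_0=1/\log n$. For every $\alpha\in(1/2,1)$ and all sufficiently large $n$,
$$\mathbb E\|\widehat V_n-\tilde V\|\lesssim\frac{\tau^3}{\nu}\sqrt{\frac dn}.$$

**Corollary 3.2.** Both conclusions of Proposition 2.1 remain valid with $\widehat V_n$ in place of $\tilde V$, for any thresholds $0<\mu_0\le\mu/2$. Thus the interval $a^T\bar x_n\pm z_{1-q/2}(a^T\widehat V_na/n)^{1/2}$, with $z_{1-q/2}$ the standard normal quantile, has asymptotic coverage $1-q$.

**Remark 3.2.** The gain persists when $\nu$ is small enough for inference on $x^*$ with a nonquadratic objective. Fix a problem with $\sigma>0$ and $L_H<\infty$, and take $\nu=n^{-1/4}/\log n$. The intervals are then valid for $a^Tx^*$, and the covariance error is $O(n^{-1/4}\log n)$. This is $o(n^{-(1-\alpha)/2})$ for every $\alpha>1/2$.

**Proof Sketch of Theorem 3.1.** We have $\widehat A_n-A=(B_n-AD_n)D_n^{-1}$. A pathwise Lyapunov identity for $\sum\Delta_{i-1}\Delta_{i-1}^T$ shows that $D_n\succeq c\tau^2N_nI$ outside an event of small probability. The main terms of $B_n-AD_n$ are two matrix martingales of total size $\tau^2\sqrt{dN_n}$. A truncation argument bounds them with only four moments and no logarithmic loss.

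The remaining errors arise because the Hessian and $S$ are sampled at $x_{i-1}$ instead of $x_\nu^*$. Bounding these errors one at a time would give $n^{-\alpha/2}$. Smoothing supplies second-order expansions, and their linear terms sum to a function of the averaged iterate, whose error is of order $n^{-1/2}$. Appendix B gives the full proof.

## 4. Lower Bounds

Fix $0<\mu<L$, $\kappa\ge2$ and $\sigma\ge0$. Let $\mathcal P$ be the class of $d$-dimensional problems that satisfy Assumptions 2.1 and 2.2 with these parameters, have quadratic $f$, and have $x^*=x_0$. On this class $\lambda_n=1$. The *full record* of a run of (4) is
$$\big(u_i,\ F(x_{i-1},\zeta_i),\ F(x_{i-1}+\nu u_i,\zeta_i)\big)_{i\le n}.$$

**Theorem 4.1.** If $d^{\max\{2,\alpha/(1-\alpha)\}}\le n^{1-\alpha}$, then for every $\nu>0$ and every estimator $\widehat V$ based on the full record,
$$\sup_{\mathcal P}\frac{\mathbb E\|\widehat V-\tilde V\|}{\|\tilde V\|}\gtrsim\sqrt{\frac d{N_n}}.$$

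In this range of $d$, Theorems 3.1 and 4.1 identify (3) as the minimax rate over $\mathcal P$. The same holds over the larger class of all problems in Section 2.1 with these parameters and $\lambda_n\le2$. The two terms of $N_n$ balance at $\nu/\tau=\sqrt{\eta_n}$. Below this value the spread of the iterates determines the rate, and above it the smoothing does.

**Theorem 4.2.** Fix $d\ge1$, $\nu>0$ and $\sigma>0$. There is $c'>0$, independent of $n$, such that every estimator $\widehat V$ based only on $(x_0,\dots,x_n)$ satisfies
$$\sup_{\mathcal P}\frac{\mathbb E\|\widehat V-\tilde V\|}{\|\tilde V\|}\ge c'\,n^{-(1-\alpha)/2}.$$

**Remark 4.1.** The additive-noise examples of [NH26, BNS26] do not give Theorem 4.2, because in those examples the law of a zeroth-order increment at $x^*$ already depends on the Hessian. We use sample functions with curvature of random sign, for which that law is the same under both hypotheses. These sample functions are not all convex, and their gradient noise is multiplicative. Assumption 2.1 permits both features.

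## 5. Conclusion

The function values used by the averaged zeroth-order algorithm suffice to estimate its covariance online at the rate $n^{-1/2}$, whereas its iterates alone do not. The estimator (7) is minimax optimal jointly in $n,d,\sigma$ and $\nu$ in the ranges stated above. We have not determined the optimal rate for larger dimensions, or for rough Hessians when $\nu$ is so small that $\lambda_n$ is unbounded.

## Appendix A. Proofs for Section 2

**Normalization.** Replace $F(x,\zeta)$ by $\tau^{-2}F(\tau x,\zeta)$ and $(x_0,\nu)$ by $(x_0/\tau,\nu/\tau)$. This divides $x_i,Y_i,\sigma$ by $\tau$, divides $\widehat V_n,\tilde V$ by $\tau^2$, and multiplies $L_H,\ell$ by $\tau$. It preserves $\widehat A_n,N_n,\lambda_n$ and $(\mu,L,\kappa,R)$. In all appendices we therefore assume
$$\tau=\sigma+\nu d=1.$$
We write $\mathbb E_{i-1}$ for expectation given $(u_j,\zeta_j)_{j<i}$, and $Y_*=Y(x_\nu^*)$.

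**Proof of Lemma 2.1.** The gradient of $f$ is $L$-Lipschitz, and $\nabla^2f_\nu(x)=\mathbb E\nabla^2f(x+\nu u)$. This gives the Hessian bounds. The identities in (a) follow from $\mathbb E[Y(x)\mid u]=(f(x+\nu u)-f(x))/\nu$ by Gaussian integration by parts, applied once and twice.

For (b), strong convexity gives
$$\mu\|x_\nu^*-x^*\|\le\|\nabla f_\nu(x^*)\|=\|\mathbb E[\nabla f(x^*+\nu u)-\nabla f(x^*)]\|\le L\nu\sqrt d.$$
Subtracting the centered term $\nu\nabla^2f(x^*)u$ inside the expectation gives the bound $L_H\nu^2d/2$.

For (c), fix unit vectors $a,h$ and let $\psi=a^T(\nabla^2f)a-L/2$, so that $|\psi|\le L/2$. The first two derivatives of $\mathbb E\psi(x+\nu u)$ in direction $h$ are
$$\nu^{-1}\mathbb E[\psi(x+\nu u)\,h^Tu],\qquad \nu^{-2}\mathbb E[\psi(x+\nu u)((h^Tu)^2-1)].$$
They are bounded in absolute value by $L/\nu$ and $L/\nu^2$. If $L_H<\infty$, they also equal $\mathbb E[\partial_h\psi(x+\nu u)]$ and $\nu^{-1}\mathbb E[\partial_h\psi(x+\nu u)\,h^Tu]$, which are bounded by $L_H$ and $L_H/\nu$. The matrices are symmetric, so taking the supremum over $a$ proves (c). ∎

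**Proof of Lemma 2.2.** By Assumption 2.1 and Lemma 2.1(b),
$$|Y(x)-u^T\nabla F(x,\zeta)|\le\tfrac12H\nu\|u\|^2,\qquad \|\nabla F(x,\zeta)-\nabla F(x^*,\zeta)\|\le H\big(\|x-x_\nu^*\|+C\nu\sqrt d\big).\tag{9}$$
Conditionally on $\zeta$, the $L^8$ norm of $Y(x)$ is thus at most
$$C\|\nabla F(x^*,\zeta)\|+CH(\|x-x_\nu^*\|+\nu d).$$
Apply Hölder's inequality in $u$, then take the $L^4$ norm in $\zeta$. This proves (a).

In particular, $\mathbb E_{i-1}\|G_i\|^4\lesssim d^2(1+\|\Delta_{i-1}\|^4)$. Squaring the expansion of $\|\Delta_{i-1}-\eta_iG_i\|^2$ gives
$$\|\Delta_i\|^4\le\|\Delta_{i-1}\|^4-4\eta_i\|\Delta_{i-1}\|^2\Delta_{i-1}^TG_i+10\eta_i^2\|\Delta_{i-1}\|^2\|G_i\|^2+2\eta_i^4\|G_i\|^4.$$
By strong convexity and $d\eta_i^2\lesssim1$,
$$\mathbb E_{i-1}\|\Delta_i\|^4\le(1-4\mu\eta_i+Cd\eta_i^2)\|\Delta_{i-1}\|^4+Cd\eta_i^2\|\Delta_{i-1}\|^2+Cd^2\eta_i^4.$$
The middle term is at most $\mu\eta_i\|\Delta_{i-1}\|^4+C'd^2\eta_i^3$, and $d^2\eta_i^4\lesssim d^2\eta_i^3=\eta^2\eta_ii^{-2\alpha}$. Since $\|\Delta_0\|\lesssim1$, Lemma D.1 with $q=2$ proves (b). ∎

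**Proof of Lemma 2.3.** Lemma 2.2(a) gives $S_\nu\preceq CI$ and $\|Y_*\|_4\lesssim1$. By (9), $\|Y_*\|_2\ge\sigma-C\nu d$. By strong convexity,
$$\|Y_*\|_2\ge\mathbb EY_*=\frac{f_\nu(x_\nu^*)-f(x_\nu^*)}{\nu}\ge\frac{\mu\nu d}{2}.$$
Together these imply $\mathbb EY_*^2\ge c$. For a unit vector $a$ and $t>0$,
$$a^TS_\nu a\ge t^2\Big(\mathbb EY_*^2-\|Y_*\|_4^2\,\mathbb P(|a^Tu|<t)^{1/2}\Big)\ge t^2(c-C\sqrt t).$$
A small constant $t$ gives $S_\nu\succeq cI$. The bounds for $\tilde V$ follow from $\mu I\preceq A\preceq LI$.

For (b), the gradient of $x\mapsto Y(x)$ is bounded by $H\|u\|$ and is $(2H/\nu)$-Lipschitz. Thus $Z=Y(x_\nu^*+h)-Y_*$ satisfies
$$|Z|\le H\|u\|\|h\|,\qquad |Z-h^T\nabla Y(x_\nu^*)|\le H\|h\|^2/\nu.\tag{10}$$
We have $S(x_\nu^*+h)-S_\nu=\mathbb E[(2Y_*Z+Z^2)uu^T]$. Set $J(h)=2\mathbb E[Y_*\,h^T\nabla Y(x_\nu^*)\,uu^T]$. For unit $a$, Hölder's inequality gives
$$\mathbb E[|Y_*|H(a^Tu)^2]\lesssim1,\qquad \mathbb E[|Y_*|H\|u\|(a^Tu)^2]\lesssim\sqrt d,\qquad \mathbb E[H^2\|u\|^2(a^Tu)^2]\lesssim d.$$
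All three claims now follow from (10) and $d\le1/\nu$. ∎

We will repeatedly use the decomposition
$$G_i=A\Delta_{i-1}+\rho_i+\xi_i,\qquad \rho_i=\nabla f_\nu(x_{i-1})-A\Delta_{i-1},\qquad \xi_i=G_i-\nabla f_\nu(x_{i-1}).\tag{11}$$
By Lemmas 2.1 and 2.2(a), the $\xi_i$ are martingale differences and, for unit $a$,
$$\begin{gathered}\|\rho_i\|\le\min\{L\|\Delta_{i-1}\|,\ \ell\|\Delta_{i-1}\|^2\},\\ \mathbb E_{i-1}(a^T\xi_i)^4\lesssim1+\|\Delta_{i-1}\|^4,\qquad \mathbb E_{i-1}\|\xi_i\|^4\lesssim d^2(1+\|\Delta_{i-1}\|^4).\end{gathered}\tag{12}$$

**Proof of Proposition 2.1.** Put $i_0=d^{1/(1-\alpha)}$. The hypothesis gives $i_0=o(\sqrt n)$, and the exponential in Lemma 2.2(b) equals $e^{-c(i/i_0)^{1-\alpha}}$. Summing (11) over $1\le i\le n$,
$$nA(\bar x_n-x_\nu^*)=\sum G_i-\sum\rho_i-\sum\xi_i.$$
Since $G_i=(\Delta_{i-1}-\Delta_i)/\eta_i$, summation by parts and Lemma 2.2(b) give
$$\mathbb E\Big\|\sum G_i\Big\|\lesssim d\Big(1+n^\alpha\|\Delta_n\|_4+\sum i^{\alpha-1}\|\Delta_i\|_4\Big)\lesssim d(i_0^\alpha+n^{\alpha/2})=i_0+dn^{\alpha/2}=o(\sqrt n).$$
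For $\rho_i$, use the linear bound in (12) when the exponential term of Lemma 2.2(b) dominates, and the quadratic bound otherwise. This yields
$$\sum\mathbb E\|\rho_i\|\lesssim i_0+\ell n^{1-\alpha}=i_0+(\lambda_n-1)\sqrt n=o(\sqrt n).$$

Let $b=A^{-1}a$, and let $\xi_i^*$ be $Y_*u$ computed with $(u_i,\zeta_i)$. By (10) and orthogonality of martingale differences,
$$\mathbb E\Big(\sum b^T(\xi_i-\xi_i^*)\Big)^2\lesssim d\sum\mathbb E\|\Delta_{i-1}\|^2\lesssim d(i_0+n^{1-\alpha})=o(n).$$
The variables $b^T\xi_i^*$ are i.i.d. and centered, with variance $a^T\tilde Va\ge c$ and bounded fourth moment. Lyapunov's central limit theorem proves the first claim. Lemma 2.1(b) gives the second. ∎

## Appendix B. Proofs for Section 3

In this appendix, sums run over $I_n$. Write $\bar G,\bar\rho,\bar\xi$ for averages over $I_n$, and set $\bar\Delta=k^{-1}\sum\Delta_{i-1}=\tilde x-x_\nu^*$. We drop the subscript $n$ from $B_n,D_n,N_n,\lambda_n,\delta_n$ and the estimators. Put
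$$p=4/3,\qquad r=n^{-\alpha/2},\qquad T=n\eta_n=\eta nr^2/d,$$
so that $N=T+n\nu^2$. The hypotheses and (5) give
$$d\le\sqrt n\,r,\qquad \sqrt n\,r^2\le1,\qquad \ell\sqrt n\,r^2\le\lambda,\qquad \nu\le1/d,\qquad \nu\ell\le L.\tag{13}$$
Consequently,
$$\sqrt{dT}\asymp\sqrt n\,r,\qquad d\lesssim T,\qquad d^4\le n,\qquad dr\le1,\qquad N\lesssim n/d.\tag{14}$$
For $m\le i\le n$, we have $i^{1-\alpha}/d\gtrsim n^{(1-\alpha)/2}$. Lemmas 2.2(b) and 2.3(b) therefore give
$$\|\Delta_i\|_4\lesssim r,\qquad \|S(x_i)-S_\nu\|_2\lesssim\sqrt d\,r.\tag{15}$$
Finally, in any normed space, summation by parts gives
$$\Big\|\sum\eta_i^{-1}(z_i-z_{i-1})\Big\|\le2\eta_n^{-1}\max_{m\le i\le n}\|z_i\|.\tag{16}$$

**Lemma B.1.** We have
$$\|\bar\xi\|_4\lesssim\sqrt{d/n},\qquad \|\bar\rho\|_2\lesssim\lambda/\sqrt n,\qquad \|\bar\Delta\|_4\lesssim r,\qquad \|\bar\Delta\|_2\lesssim\lambda\sqrt{d/n}.$$

*Proof.* Burkholder's inequality and (12) bound each coordinate of $\bar\xi$ by $C/\sqrt n$ in $L^4$. Minkowski's inequality for the sum of squared coordinates gives the first claim. The next two follow from (12), (13) and (15). By (16),
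$$\|\bar G\|_2\lesssim r/T\asymp d/(nr)\le n^{-1/2}.$$
The last claim now follows from $A\bar\Delta=\bar G-\bar\rho-\bar\xi$. ∎

Define
$$\Gamma=\sum\Delta_{i-1}\Delta_{i-1}^T,\qquad \Xi=\sum\xi_i\Delta_{i-1}^T,\qquad U=\sum\rho_i\Delta_{i-1}^T.$$

**Lemma B.2.** There is a deterministic matrix $\Gamma_0$ with $cTI\preceq\Gamma_0\preceq CTI$ such that
$$\|\Gamma-\Gamma_0\|_p+\|\Xi\|_p+\|U\|_p\lesssim\lambda\sqrt{dT}.$$

*Proof.* Since $3p=4$, (12)–(15) give $\|U\|_p\lesssim\ell nr^3\lesssim\lambda\sqrt{dT}$.

Split $\Xi$ into two martingales according to whether $\|\Delta_{i-1}\|\le1$. For the part where this holds, (12) lets us apply Lemma D.2 with $Q=C\|\Gamma\|$ and $K^4\lesssim nd^2r^4$. Here $\sqrt dK\lesssim dn^{1/4}r\le\sqrt n\,r$. The other part has mean squared Frobenius norm at most
$$Cd\sum\mathbb E\|\Delta_{i-1}\|^4\lesssim dnr^4\le nr^2.$$
Hence
$$\|\Xi\|_p\lesssim\sqrt{d\|\Gamma\|_p}+\sqrt{dT}.\tag{17}$$

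The recursion (4) gives
$$\eta_i^{-1}(\Delta_i\Delta_i^T-\Delta_{i-1}\Delta_{i-1}^T)=-G_i\Delta_{i-1}^T-\Delta_{i-1}G_i^T+\eta_iG_iG_i^T.$$
Sum this identity and substitute (11). With $T'=\sum\eta_i\asymp T$, we obtain
$$A\Gamma+\Gamma A=T'S_\nu+E,\tag{18}$$
where
$$\begin{aligned}E={}&\sum\eta_i\big(G_iG_i^T-S(x_{i-1})\big)+\sum\eta_i\big(S(x_{i-1})-S_\nu\big)\\&-\sum\eta_i^{-1}(\Delta_i\Delta_i^T-\Delta_{i-1}\Delta_{i-1}^T)-(\Xi+U)-(\Xi+U)^T.\end{aligned}$$

We bound the three sums in $L^2$. The first is a martingale and $\mathbb E\|G_i\|^4\lesssim d^2$, so orthogonality in Frobenius norm bounds it by $C\eta_nd\sqrt n\asymp\sqrt n\,r^2$. By (15), the second is at most $CT\sqrt d\,r\lesssim nr^3$. By (16), the third is at most $Cr^2/\eta_n\asymp d$. Each of these is $\lesssim\sqrt n\,r$ by (13). Therefore
$$\|E\|_p\lesssim\lambda\sqrt{dT}+\sqrt{d\|\Gamma\|_p}.\tag{19}$$

The unique solution of (18) is $\Gamma=\int_0^\infty e^{-tA}(T'S_\nu+E)e^{-tA}\,dt$. Let $\Gamma_0$ be this integral with $E$ omitted. Lemma 2.3(a) gives the stated bounds on $\Gamma_0$, and $\|\Gamma-\Gamma_0\|\le\|E\|/(2\mu)$. As $d\lesssim T$, it follows that
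$$\|\Gamma\|_p\lesssim\lambda T+\sqrt{T\|\Gamma\|_p}.$$
The left side is finite by (15), so $\|\Gamma\|_p\lesssim\lambda T$. Substituting this into (17) and (19) completes the proof. ∎

**Lemma B.3.** There is a constant $c_1>0$ such that $\mathbb P(s_{\min}(D)<c_1N)\lesssim\delta^{4/3}$.

*Proof.* If $n\nu^2\ge T$, then $D\succeq k\nu^2I\succeq NI/4$ surely. Otherwise $N\le2T$. Since $D=\Gamma-k\bar\Delta\bar\Delta^T+k\nu^2I$,
$$s_{\min}(D)\ge cT-\|\Gamma-\Gamma_0\|-k\|\bar\Delta\|^2.$$
Apply Markov's inequality with exponent $p$ to $\|\Gamma-\Gamma_0\|$ and to $\sqrt k\|\bar\Delta\|$. By Lemmas B.1 and B.2, each subtracted term exceeds $cT/4$ with probability at most $C(\lambda\sqrt{d/T})^p\lesssim\delta^p$. ∎

**Lemma B.4.** $\|B-AD\|_p\lesssim\lambda\sqrt{dN}=\delta N$.

*Proof.* Let $M_i=Y_i(u_iu_i^T-I)-\nu\nabla^2f_\nu(x_{i-1})$. These are martingale differences by Lemma 2.1(a). From (6) and (11),
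$$B-AD=\Xi+U-k(\bar\xi+\bar\rho)\bar\Delta^T+\nu\sum M_i+\nu^2\sum\big(\nabla^2f_\nu(x_{i-1})-A\big).$$
Lemma B.2 bounds the first two terms. By Hölder's inequality and Lemma B.1, the third has $L^p$ norm at most
$$k\|\bar\xi\|_4\|\bar\Delta\|_2+k\|\bar\rho\|_2\|\bar\Delta\|_4\lesssim\lambda d+\lambda\sqrt n\,r\lesssim\lambda\sqrt{dT}.$$

For unit $a,b$, Lemma 2.2(a) gives
$$\mathbb E_{i-1}(a^TM_ib)^2\lesssim1+\|\Delta_{i-1}\|^2,\qquad \mathbb E\|M_i\|_F^4\lesssim d^4.$$
Lemma D.2 with $Q=C\sum(1+\|\Delta_{i-1}\|^2)$ thus bounds the fourth term by $C\nu\sqrt d(\sqrt n+dn^{1/4})\lesssim\nu\sqrt{dn}$.

For the last term, expand $\nabla^2f_\nu$ about $x_\nu^*$ and sum the linear parts before taking norms. By Lemma 2.1(c), Lemma B.1 and (13), its $L^2$ norm is at most
$$C\nu^2n\Big(\ell\|\bar\Delta\|_2+\frac{\ell r^2}{\nu}\Big)\lesssim\nu\sqrt n\big(\nu\ell\,\lambda\sqrt d+\ell\sqrt n\,r^2\big)\lesssim\lambda\nu\sqrt{dn}.$$
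Since $N=T+n\nu^2$, the result follows. ∎

**Lemma B.5.** $\|\widehat S-S_\nu\|_2\lesssim\delta$.

*Proof.* The martingale average $k^{-1}\sum(G_iG_i^T-S(x_{i-1}))$ has $L^2$ norm at most $Cd/\sqrt n$. By (14), $d/\sqrt n\lesssim\sqrt{d/N}$.

It remains to bound $k^{-1}\sum(S(x_{i-1})-S_\nu)$ in $L^2$. If $T\ge n\nu^2$, then (15) and $Tr^2\lesssim1$ give the bound $C\sqrt d\,r\lesssim\sqrt{d/T}\lesssim\delta$. If $T<n\nu^2$, the expansion in Lemma 2.3(b) gives the bound
$$C\sqrt d\,\|\bar\Delta\|_2+\frac{Cr^2}{\nu}\lesssim\frac{\lambda d}{\sqrt n}+\frac1{\nu\sqrt n}\lesssim\delta.\qquad∎$$

**Proof of Theorem 3.1.** Consider the event
$$\Omega=\{s_{\min}(D)\ge c_1N\}\cap\{\|B-AD\|\le c_1\mu N/2\}.$$
Lemmas B.3 and B.4 give $\mathbb P(\Omega^c)\lesssim\min\{1,\delta\}^{4/3}$. On $\Omega$,
$$\|\widehat A-A\|\le\frac{\|B-AD\|}{c_1N}\le\frac\mu2,$$
so $s_{\min}(\widehat A)\ge\mu/2\ge\mu_0$. Using $\widehat A^{-1}-A^{-1}=\widehat A^{-1}(A-\widehat A)A^{-1}$ and $\|S_\nu\|\lesssim1$, Lemmas B.4 and B.5 give
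$$\mathbb E\big[\|\widehat V-\tilde V\|\mathbf 1_\Omega\big]\lesssim\mathbb E\|\widehat S-S_\nu\|+\frac{\mathbb E\|B-AD\|}{N}\lesssim\delta.\tag{20}$$

The threshold in (7) ensures that $\|\widehat V-\tilde V\|\lesssim\mu_0^{-2}(1+\|\widehat S-S_\nu\|)$ always holds. By Hölder's inequality,
$$\mathbb E\big[\|\widehat V-\tilde V\|\mathbf 1_{\Omega^c}\big]\lesssim\mu_0^{-2}\Big(\mathbb P(\Omega^c)+\|\widehat S-S_\nu\|_p\,\mathbb P(\Omega^c)^{1/4}\Big)\lesssim\mu_0^{-2}\,\delta\min\{1,\delta\}^{1/3}.$$
Since $\|\tilde V\|\asymp1$, adding the two bounds proves (8). ∎

**Proof of Corollary 3.2.** Under the hypotheses, $\delta\lesssim\lambda\sqrt{d^2/n^{1-\alpha}}\to0$, and so $\mathbb P(\Omega)\to1$. By (20) and Lemma 2.3(a), $a^T\widehat Va/a^T\tilde Va\to1$ in probability. Slutsky's theorem completes the proof. ∎

## Appendix C. Proofs for Section 4

By translation, take $x_0=0$.

### C.1. Proof of Theorem 4.1

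*Step 1: the hypotheses.* Let $z\sim N(0,1)$, $g\sim N(0,\sigma^2I/d)$, $b\sim N(0,s^2)$ and $W=(Z+Z^T)/\sqrt{2d}$ be independent, where $Z$ has i.i.d. standard normal entries. For a symmetric matrix $A$, set
$$F(x,\zeta)=\tfrac12x^T(A+\gamma zI+\gamma W)x+g^Tx+b.$$
The norm $\|W\|_4$ is bounded by an absolute constant [Ver18, Section 4.4]. We may therefore fix $\gamma>0$, depending only on $L-\mu$, so that this problem lies in $\mathcal P$ whenever $\mu I\preceq A\preceq\frac12(\mu+L)I$. The scale $s$ is chosen in Step 5.

Let $\mathcal V$ be a maximal subset of $\{\pm d^{-1/2}\}^d$ with $|v^Tv'|\le1/2$ for distinct $v,v'$. By Hoeffding's inequality, each point excludes at most a fraction $2e^{-d/8}$ of the cube. Hence $|\mathcal V|\ge\max\{1,e^{d/8}/2\}$ and $\log(1+|\mathcal V|)\ge d/16$. We use the matrices
$$A_0=\mu I,\qquad A_v=\mu I+\theta vv^T\quad(v\in\mathcal V),\qquad \theta=c_0\sqrt{d/N_n}.$$
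Since $d/N_n\le1/\eta$, a small constant $c_0$ ensures $\theta\le(L-\mu)/2$.

*Step 2: separation.* Here $x_\nu^*=0$ and
$$\mathbb E[Y_*^2\mid u]=\frac{\sigma^2\|u\|^2}{d}+\frac{\nu^2}{4}\Big((u^TAu)^2+\gamma^2(1+2/d)\|u\|^4\Big).$$
Gaussian integration by parts gives
$$\mathbb E[(u^TAu)^2uu^T]=\big((\operatorname{tr}A)^2+2\operatorname{tr}A^2\big)I+4(\operatorname{tr}A)A+8A^2.$$
Consequently,
$$\tilde V(A)=\Big(\beta+\frac{\nu^2}4\big((\operatorname{tr}A)^2+2\operatorname{tr}A^2\big)\Big)A^{-2}+\nu^2(\operatorname{tr}A)A^{-1}+2\nu^2I,$$
where $\beta\ge\sigma^2+\gamma^2\nu^2d^2/4\ge c$ does not depend on $A$.

If $d\ge2$, then $\tilde V(A_0)$ is a multiple of $I$ and $\tilde V(A_v)=p_1I-p_2vv^T$. The numbers $p_1,p_2$ do not depend on $v$, and
$$p_2\ge\beta\big(\mu^{-2}-(\mu+\theta)^{-2}\big)\gtrsim\theta.$$
Any two targets are thus at distance at least $p_2/2\gtrsim\theta$. If $d=1$, then $\tilde V(A)=\beta/A^2+15\nu^2/4$, and the two targets are again at distance $\gtrsim\theta$.

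*Step 3: information in one iteration.* Condition on $x_{i-1}=x$ and $u_i=u$, and put $y=x+\nu u/2$. Then $Y_i$ is Gaussian with mean $u^TAy$. Its variance $\omega$ does not depend on $A$ and satisfies
$$\omega\ge\frac{\sigma^2\|u\|^2}{d}+\gamma^2\Big((u^Ty)^2+\frac{\|u\|^2\|y\|^2}{d}\Big).$$
The conditional Kullback–Leibler divergence between $A_v$ and $A_0$ is $\theta^2\chi/2$, where $\chi=(v^Tu)^2(v^Ty)^2/\omega$. We claim that
$$\mathbb E_u\chi\lesssim(v^Tx)^2+\nu^2.\tag{21}$$
Note that $\|(v^Ty)^2\|_4\lesssim(v^Tx)^2+\nu^2$. Since $\sigma+\nu d=1$, three cases suffice.

If $\sigma\ge1/2$, then $\chi\le4(v^Ty)^2\cdot d(v^Tu)^2/\|u\|^2$. The last factor has second moment $3d/(d+2)\le3$, so Cauchy–Schwarz gives (21).

If $\nu d\ge1/2$ and $d\le16$, then $\chi\le d/\gamma^2\lesssim\nu^2$.

Finally, suppose $\nu d\ge1/2$ and $d\ge17$. Choose a unit vector $e$ with $x\in\mathbb Re$, and put
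$$t=\frac{d(e^Tu)^2}{\|u\|^2-(e^Tu)^2}.$$
The vectors $x$ and $y$ have the same component orthogonal to $u$. Thus, almost surely,
$$\|u\|^2\|y\|^2\ge\|u\|^2\|x\|^2-(u^Tx)^2=d(u^Tx)^2/t.$$
By Cauchy–Schwarz,
$$\frac\omega{\gamma^2}\ge(u^Ty)^2+\frac{(u^Tx)^2}{t}\ge\frac{(u^Ty-u^Tx)^2}{1+t}=\frac{\nu^2\|u\|^4}{4(1+t)}.$$
Hence $\chi\lesssim(v^Ty)^2(v^Tu)^2(1+t)(d/\|u\|^2)^2$. The last three factors are bounded in $L^4$, uniformly in $d\ge17$, because
$$\mathbb Et^4=\frac{105\,d^4}{(d-3)(d-5)(d-7)(d-9)},\qquad \mathbb E\Big(\frac d{\|u\|^2}\Big)^8=\prod_{j=1}^8\frac d{d-2j}.$$
Hölder's inequality proves (21).

*Step 4: information in the run.* Let $P_v,P_0$ be the laws of $(u_i,Y_i)_{i\le n}$. Under $P_v$, put $w_i=\mathbb E(v^Tx_i)^2$. Since $v$ is an eigenvector of $A_v$, Lemma 2.2 gives
$$w_i=(1-2(\mu+\theta)\eta_i)w_{i-1}+\eta_i^2\,\mathbb E(v^TG_i)^2\le(1-\mu\eta_i)w_{i-1}+C\eta_i^2.$$
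Apply Lemma D.1 with $q=1$ to $dw_i$, noting that $w_0=0$. This gives $w_i\lesssim d^{-2}e^{-ci^{1-\alpha}/d}+\eta_i$. Therefore
$$\sum_{i\le n}w_i\lesssim d^{1/(1-\alpha)-2}+n\eta_n\lesssim n\eta_n,$$
where the last step uses $d^{\alpha/(1-\alpha)}\le n^{1-\alpha}$. By the chain rule and (21), for $c_0$ small enough,
$$\mathrm{KL}(P_v\|P_0)\le C\theta^2N_n=Cc_0^2d\le\tfrac12\log(1+|\mathcal V|).\tag{22}$$

*Step 5: the full record.* The full record is equivalent to $(u_i,Y_i,b_i+q_i)_{i\le n}$, where $q_i=F(x_{i-1},\zeta_i)-b_i$. The offsets $b_i$ cancel in (4). Hence $(u_i,Y_i,q_i)_{i\le n}$ is independent of $(b_i)_{i\le n}$, and its law does not depend on $s$.

The total variation distance between the laws of the full record and of $(u_i,Y_i,b_i)_{i\le n}$ is therefore at most $\mathbb E\min\{1,\|(q_1,\dots,q_n)\|/s\}$. This tends to zero as $s\to\infty$. Choose $s$ so that it is at most $0.05$ under each of the finitely many hypotheses.

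Appending $(b_i)$ does not change (22). By Lemma D.3, every test based on the full record then errs with probability at least $0.15-0.05=0.1$ under some hypothesis. Apply this to the test that selects the target nearest to $\widehat V$. Step 2 gives $\mathbb E\|\widehat V-\tilde V\|\gtrsim\theta$ under that hypothesis. Since $\|\tilde V\|\lesssim1$, the theorem follows. ∎

### C.2. Proof of Theorem 4.2

In this proof, constants may also depend on $d,\nu,\sigma$. For $a\in[\mu,L)$, let $s\in\{-1,1\}$ have mean $a/L$, and let $g\sim N(0,\sigma^2I/d)$ be independent of $s$. Set
$$F(x,\zeta)=\tfrac12sL\|x\|^2+g^Tx.$$
This problem belongs to $\mathcal P$, with $A=aI$ and $x_\nu^*=0$.

The vector $u'=su$ is standard normal and independent of $(s,g)$. Direct substitution gives
$$Y(x)u=Y'u',\qquad Y'=sL\,x^Tu'+\tfrac12L\nu\|u'\|^2+g^Tu'.\tag{23}$$
At $x=0$, the law of $Y'u'$ does not depend on $a$. Thus $S_\nu$ is the same for all $a$, and $\tilde V=a^{-2}S_\nu$. The iterates are a fixed function of $(u_i',Y_i')_{i\le n}$, so it suffices to bound the divergence between laws of this sequence.

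Condition on $x$ and $u'$, and put $h=L\sqrt d\,x^Tu'/(\sigma\|u'\|)$. After an affine transformation that does not depend on $a$, the variable $Y'$ has the law of $sh+N(0,1)$. Its density is
$$p_a(z)=\bar\phi(z)\Big(1+\frac aL\tanh(hz)\Big),\qquad \bar\phi(z)=\frac{\phi(z-h)+\phi(z+h)}2,$$
where $\phi$ is the standard normal density. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence,
$$\mathrm{KL}(p_a\|p_\mu)\le\frac{(a-\mu)^2}{L(L-\mu)}\int\tanh^2(hz)\,\bar\phi(z)\,dz\lesssim(a-\mu)^2\min\{1,h^2(1+h^2)\}\lesssim(a-\mu)^2h^2.$$
Moreover, $\mathbb E_{u'}h^2=L^2\|x\|^2/\sigma^2$. By the chain rule and Lemma 2.2(b), the divergence between the laws of the iterates under $a$ and $\mu$ is at most
$$C(a-\mu)^2\sum_{i<n}\mathbb E\|x_i\|^2\lesssim(a-\mu)^2n^{1-\alpha}.$$

Take $a=\mu+c_0n^{-(1-\alpha)/2}$, with $c_0$ so small that $a<L$ and this divergence is at most $1/2$. By Pinsker's inequality, every test errs with probability at least $1/4$ under one of the two hypotheses. The targets have bounded norm and are at distance $(\mu^{-2}-a^{-2})\|S_\nu\|\gtrsim n^{-(1-\alpha)/2}$. Selecting the target nearest to $\widehat V$ proves the theorem. ∎

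## Appendix D. Technical Lemmas

The following are versions of standard tools, proved in the forms used above. The first is a recursion bound of the kind used in [MB11], with the dependence on $d$ made explicit.

**Lemma D.1.** Let $q\in\{1,2\}$, and suppose $a_i\ge0$ satisfy
$$a_i\le(1-\mu\eta_i+Cd\eta_i^2)a_{i-1}+C\eta_ii^{-q\alpha}.$$
Then $a_i\lesssim(a_0+1/d)\,e^{-ci^{1-\alpha}/d}+i^{-q\alpha}$ for $i\ge1$.

*Proof.* Use $1+t\le e^t$, the bound $\sum_id\eta_i^2\lesssim1$, and the monotonicity of $\eta_i$. Unrolling the recursion gives
$$a_i\lesssim e^{-\mu i\eta_i}a_0+\sum_{j=1}^ie^{-\mu(i-j)\eta_i}\eta_jj^{-q\alpha}.$$
Since $\sum_j\eta_jj^{-\alpha}\lesssim1/d$, the terms with $j\le i/2$ contribute at most $Cd^{-1}e^{-\mu i\eta_i/2}$. The others contribute at most $Ci^{-q\alpha}\eta_i/(1-e^{-\mu\eta_i})\lesssim i^{-q\alpha}$. ∎

**Lemma D.2.** Let $M_i$ be finitely many $d\times d$ martingale differences, and let $K^4=\sum\mathbb E\|M_i\|_F^4$. Suppose a random variable $Q$ satisfies $\sum\mathbb E_{i-1}(a^TM_ib)^2\le Q$ almost surely, for each pair of unit vectors $a,b$. Then, with an absolute constant $C$,
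$$\Big\|\sum M_i\Big\|_{4/3}\le C\sqrt d\,\big(\|Q\|_{4/3}^{1/2}+K\big).$$

*Proof.* Fix $t>0$. Let $M_i'$ be $M_i\mathbf 1\{\|M_i\|_F\le1/(2t)\}$ minus its conditional mean. By orthogonality,
$$\mathbb E\Big\|\sum(M_i-M_i')\Big\|_F^2\le\sum\mathbb E\big[\|M_i\|_F^2\,\mathbf 1\{\|M_i\|_F>1/(2t)\}\big]\le4t^2K^4.$$
We have $|t\,a^TM_i'b|\le1$ and $\mathbb E_{i-1}(a^TM_i'b)^2\le\mathbb E_{i-1}(a^TM_ib)^2$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the process
$$\exp\Big(\sum_{i\le j}\big[t\,a^TM_i'b-t^2\,\mathbb E_{i-1}(a^TM_ib)^2\big]\Big)$$
is a supermartingale. Hence $\mathbb E\exp(t\,a^T(\sum M_i')b-t^2Q)\le1$.

The unit sphere has a $1/4$-net with at most $9^d$ points, and $\|X\|\le2\max a^TXb$ over pairs from this net [Ver18, Chapter 4]. A union bound gives, for $z\ge0$,
$$\mathbb P\Big(\frac t2\Big\|\sum M_i'\Big\|>t^2Q+2d\log9+z\Big)\le e^{-z}.$$
Therefore $\|\sum M_i\|_{4/3}\le C(t\|Q\|_{4/3}+d/t+tK^2)$. Optimizing over $t$ proves the lemma. ∎

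**Lemma D.3** (a form of Birgé's inequality [Bir05]). Let $P_0,\dots,P_J$, with $J\ge1$, satisfy $\mathrm{KL}(P_j\|P_0)\le\frac12\log(1+J)$ for all $j$. Then $\min_jP_j(E_j)\le0.85$ for any disjoint events $E_0,\dots,E_J$.

*Proof.* Otherwise $\bar p=J^{-1}\sum_{j\ge1}P_j(E_j)>0.85$ and $\bar q=J^{-1}\sum_{j\ge1}P_0(E_j)<0.15/J$. By data processing and convexity, the average divergence is at least that between Bernoulli laws with parameters $\bar p$ and $\bar q$. This is at least
$$\bar p\log(1/\bar q)-\log2>0.85\log(J/0.15)-\log2>\tfrac12\log(1+J),$$
a contradiction. ∎
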